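\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{An Optimal Approximation Ratio for Multiclass Prediction with Costly, Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of computing the prediction of a known $K$-class classifier on a random input whose features must be purchased. We study classifiers in which each pair of classes is separated by an additive score, and inputs drawn from a mixture of $L$ product distributions. This covers multiclass linear and additive models, naive Bayes, oblique decision trees and elections under scoring rules. Constant-factor approximations are known for independent features and special classifiers, while published methods for many arbitrary halfspaces lose a factor polynomial in their number. We give a polynomial-time policy whose expected cost is $O(\log(KL))$ times that of the optimal adaptive policy. The ratio does not depend on the number of features, their alphabets, costs or probabilities, or on the weights of the classifier. A matching hardness result shows that the best efficient ratio is $\Theta(\log K)$ for independent features, and more generally for $L\le\mathrm{poly}(K)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
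\end{abstract}

\section{Introduction}
In this work, we ask how cheaply a trained classifier can be applied when measuring a feature has a price. A policy reads features one after another and stops once the unread ones can no longer change the prediction. For a two-class linear classifier with independent binary features, an efficient policy comes within a factor $3$ of the optimal expected cost \cite{dhk}. With $K$ classes, the policy must prove that the winner beats every rival without knowing which class will win, and different winners may need entirely different features. We determine the approximability of this problem up to a constant factor, and we allow the features to be correlated through a latent variable.

\paragraph{Some Motivating Examples}
\begin{itemize}
\item \textbf{Differential diagnosis.} A scoring model chooses among $K$ diagnoses using expensive tests. The results are correlated through the patient's underlying condition. We would like the answer that the full panel would give, while ordering few tests.
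\item \textbf{Ensembles.} A boosted classifier adds up the class scores of many base models, each of which takes time to run. We would like to stop early without changing any prediction.
\item \textbf{Counting votes.} Under a scoring rule, each ballot gives points to each candidate. We would like to announce the winner after opening few ballots.
\end{itemize}

\paragraph{Paper Outline}
Section~\ref{sec:setup} defines the problem and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} describes our policy, Section~\ref{sec:results} states its guarantees and the lower bound, and Section~\ref{sec:conclusion} lists remaining questions. All proofs are in the Appendix.

\section{Problem Setup}\label{sec:setup}
There are $n$ features. Feature $i$ takes values in a finite set $\Omega_i$ and costs $c_i>0$ to read. We write $\Omega=\prod_i\Omega_i$, $c(S)=\sum_{i\in S}c_i$ and $c_{\rm tot}=c([n])$. We are given a classifier $W:\Omega\to[K]$, with $K\ge2$, and the distribution of a random input $X\in\Omega$. A \emph{policy} chooses the next feature to read from the values seen so far and its own random bits, and eventually outputs a class. Throughout, $i$ indexes features and $a,b$ index classes.

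\begin{definition}[Correctness and approximation]
A policy is \emph{correct} if it outputs $W(x)$ on every $x\in\Omega$. We let $\OPT$ be the least expected cost of a correct policy. A correct policy is a \emph{$\beta$-approximation} if its expected cost is at most $\beta\cdot\OPT$.
\end{definition}
A partial input \emph{certifies} class $a$ if all of its completions have label $a$. A correct policy can stop only on a certificate, and $\OPT$ is attained by a deterministic policy. When $X$ has full support, correctness is the same as zero error probability. We keep two examples in mind.

\textbf{Additive Scores.} Each class has an integer score $F_a(x)=\sum_i f_{a,i}(x_i)$, and $W(x)$ is the smallest index that maximizes it. Multiclass linear classifiers with rational weights are a special case.

\textbf{Naive Bayes.} The features are independent given a hidden true class, and $F_a$ is the joint log-probability of $a$ and $x$, with its terms stored to finite precision. Here the features that the policy sees are correlated.

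\subsection{Assumptions}
\begin{assumption}[Pairwise additive classifier]\label{ass:W}
For all $a\ne b$ we are given functions $d_i^{ab}:\Omega_i\to\mathbb Z$, with $d_i^{ba}=-d_i^{ab}$, such that $d^{ab}(x):=\sum_i d_i^{ab}(x_i)\ge1$ whenever $W(x)=a$.
\end{assumption}
By antisymmetry, $W(x)=a$ if and only if $d^{ab}(x)\ge1$ for all $b\ne a$. For additive scores we take $d^{ab}=K(F_a-F_b)+b-a$, absorbing the constant into the first feature.

\begin{assumption}[Latent class distribution]\label{ass:P}
There is an unobserved variable $Z\in[L]$ with known law such that, given $Z=h$, the features are independent with known laws $P_{h,i}$.
\end{assumption}
Independent features correspond to $L=1$. Any distribution supported on $L$ points also satisfies the assumption. All costs, scores and probabilities are given as explicit tables of rational numbers in binary.

\section{Related Work}\label{sec:related}
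Our problem belongs to stochastic function evaluation, which learning theory studies under the name of attribute costs \cite{kkm}. Deshpande et al.\ \cite{dhk} give a $3$-approximation for one halfspace over independent bits. The closest work is that of Ghuge, Gupta and Nagarajan \cite{ggn}. They obtain a constant ratio for locating a single linear score among several intervals, a problem introduced in \cite{gghk}. They also obtain a ratio of $O(d^2\log d)$ for evaluating a function of $d$ halfspaces together with a witness. A $K$-class linear classifier involves $\binom K2$ halfspaces, so this route loses a polynomial in $K$. Their policies read features in a fixed order, and Appendix~\ref{app:fixed} shows that every such policy loses $\Omega(K)$. Hellerstein et al.\ \cite{hls} give constant ratios for finding the majority or plurality winner of an election with independent voters. We know of no published ratio that is subpolynomial in $K$, and independent of $n$, for general multiclass linear classifiers, even over independent bits.

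Megow and Schl\"oter \cite{ms} find the minimum of $K$ sums of independent uncertain values, together with its value. Their ratio is $O(\tau^{-1}\log^2K)$, where $\tau$ measures how balanced the distributions are and the hidden constant depends on the ranges of the values. Their distributions are unknown and their benchmark sees the input in advance, so the guarantees are incomparable with ours. Blanc et al.\ \cite{blt} allow a small error probability and bound their ratio in terms of total influence. Correlated inputs have been studied for submodular cover over explicit scenarios \cite{ghkl} and for certifying Boolean functions defined by matroids \cite{gms}.

Several of our tools come from earlier work. We bound an additive score coordinate by coordinate, so that the width of the bound splits into one term per coordinate, as in \cite{dhk} for halfspaces and in Neopane et al.\ \cite{nrs} for additive bandits. Truncating rewards at a critical scale is from \cite{jlls,ggn}. Our cuts are stochastic relatives of the knapsack-cover inequalities of Carr et al.\ \cite{cflp}, who also enforce only the inequalities that their rounding needs. Measuring the progress of posterior sampling by entropy follows Russo and Van Roy \cite{rvr}, and adding a learning potential to a covering potential follows Gupta et al.\ \cite{gkl}. The analysis of doubling budgets is standard \cite{inz,ggn}. The main new steps are an information bound for the features of a randomly drawn class (Lemma~\ref{lem:info}) and a convex objective that makes expensive steps pay for themselves (Lemma~\ref{lem:plan}).

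\subsection{Subsumed Settings}
\textbf{Halfspaces and Score Classification.} Two intervals of one additive score are separated by a threshold on that score. The problems of \cite{dhk,gghk} therefore satisfy Assumption~\ref{ass:W}.

\textbf{Elections.} A feature is a ballot and $f_{a,i}$ is the number of points it gives to candidate $a$. This covers plurality, approval and Borda voting with a fixed tie-breaking order.

\textbf{Oblique Decision Trees.} Let $W(x)$ be the leaf reached in a tree whose nodes test $\ell(x)\ge0$ for integer additive functions $\ell$. Two leaves are separated by $\pm(2\ell+1)$, where $\ell$ is the test at their lowest common ancestor.

\section{Algorithm}\label{sec:alg}
The policy guesses a budget $B$ for the optimal policy. It then repeatedly plans a set of features for every class, draws a class at random, and reads that class's set. We describe the state, then the planner, and then the full policy. We use the parameters
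\[
\gamma=10^{-4},\qquad M=\gamma^{-2},\qquad \Lambda=\lceil\ln K\rceil,\qquad \eta=\gamma^3/(2\Lambda).
\]

\paragraph{The State}
Let $U$ be the set of unread features. We regard $W$ as a function of these features, with the others fixed at their observed values. For $a\ne b$ define the \emph{evidence}, \emph{width} and \emph{deficit}
\[
u_i^{ab}(v)=d_i^{ab}(v)-\min d_i^{ab},\qquad w_i^{ab}=\max d_i^{ab}-\min d_i^{ab},\qquad
\theta^{ab}=1-\sum_{i\notin U}d_i^{ab}(X_i)-\sum_{i\in U}\min d_i^{ab}.
\]
We write $u^{ab}(x_S)$ and $w^{ab}(S)$ for the sums over $i\in S$. Then $u_i^{ab}\ge0$, $w_i^{ab}=w_i^{ba}$, and
\begin{equation}\label{eq:identities}
u_i^{ab}+u_i^{ba}=w_i^{ab},\qquad \theta^{ab}+\theta^{ba}=2+w^{ab}(U).
\end{equation}
We say that $a$ has \emph{refuted} $b$ if $\theta^{ab}\le0$. After reading $S\subseteq U$, this holds exactly when $u^{ab}(X_S)$ is at least the present value of $\theta^{ab}$.

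Let $P$ be the posterior law of $X_U$ and let $\alpha_h$ be the posterior probability of $Z=h$. Let $Q=\prod_{i\in U}Q_i$ be the product of the marginals $Q_i=\sum_h\alpha_hP_{h,i}$. We measure how much feature $i$ reveals about $Z$ by
\[
\kappa_i=\sum_h\alpha_h\,\chi(P_{h,i},Q_i),\qquad \chi(\mu,\nu)=\sum_v\frac{(\mu(v)-\nu(v))^2}{\mu(v)+\nu(v)}.
\]
Here and below $0/0=0$. For independent features, $P=Q$ and $\kappa_i=0$.

\paragraph{The Planner}
Given $B<c_{\rm tot}$, the planner simulates $\lceil K^2\gamma^{-2}\ln(2^{n+3}nK^2c_{\rm tot}/B)\rceil$ independent inputs from $Q$. Let $\widehat Q$ be their empirical law, let $\bar p_a=\widehat Q(W=a)+\gamma/K$, and let $\hat a$ maximize $\bar p_a$. The planner has a vector $\xi=(\rho_{a,i},\lambda_{a,i},e_a)_{a\in[K],i\in U}$ of nonnegative variables, subject to
\begin{equation}\label{eq:base}
\sum_ae_a\le10\gamma,\qquad \sum_{a,i}\lambda_{a,i}\le\Lambda,\qquad \lambda_{\hat a,i}=0\quad(i\in U).
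\end{equation}
Informally, $\rho_{a,i}$ bounds the probability that the label is $a$ and a good policy reads $i$. The variable $\lambda_{a,i}$ accounts for reads whose value is unusually likely under label $a$, and $e_a$ accounts for running out of budget.

A \emph{cut} is indexed by classes $a\ne b$, disjoint sets $A,D\subseteq U$ and an integer $0\le t\le w^{ab}(U)$. Put $O=U\setminus(A\cup D)$ and
\[
E=\Big\{x:\ W(x)=a,\ \ u^{ab}(x_A)+t+\tfrac12w^{ab}(O)<\theta^{ab}\Big\},\qquad
g_i^{ab}(t)=\E_Q\min\Big\{\frac{u_i^{ab}(X_i)}{t+1},1\Big\}.
\]
The cut is the linear inequality
\begin{equation}\label{eq:cut}
\widehat Q(E)-\frac\gamma K\le e_a+\sum_{i\in D}\big(g_i^{ab}(t)\rho_{a,i}+\lambda_{a,i}\big)+2\sum_{i\in O}\frac{w_i^{ab}}{w^{ab}(O)}\rho_{a,i}.
\end{equation}
It says that if $A$ often gives too little evidence against $b$, then a good policy must collect the rest elsewhere.

Let $q(s)=\min\{1,\max\{0,s/\eta-1\}\}$ and $\phi(s)=s+\eta^{-1}\int_0^sq(y)\,dy$. Write $s_i=\sum_a\rho_{a,i}$ and $q_i=q(s_i)$. The objective is the convex function
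\[
\Psi(\xi)=\frac1B\sum_{i\in U}c_i\,\phi(s_i)+\frac{\|\xi\|_2^2}{121n^2}.
\]
A vector $\xi$ defines the sets
\[
J=\{i:s_i\ge2\eta\},\qquad A_a=J\cup\{i:M\rho_{a,i}\ge\bar p_a\}.
\]
It also defines a random set $R_a$, which contains $A_a$ and contains each other $i\in U$ independently with probability $M\rho_{a,i}/\bar p_a$. The \emph{tested cuts} of $\xi$ are the following:
\begin{enumerate}
\item[(i)] for all $a\ne b$, the cut with $A=A_a$ and $D=A_b\setminus A_a$;
\item[(ii)] for $a=\hat a$ and all $b\ne a$, the cut with $A=A_a$ and $D=U\setminus A_a$.
\end{enumerate}
In each case, $t$ is the least nonnegative integer with
\begin{equation}\label{eq:scale}
\sum_{i\in D}g_i^{ab}(t)\rho_{a,i}\le\gamma\bar p_a.
\end{equation}
Since $\rho_{a,i}<\bar p_a/M$ on $D$, the value $t=w^{ab}(U)$ satisfies \eqref{eq:scale}, so this is well defined.

The planner starts with no cuts and minimizes $\Psi$ subject to \eqref{eq:base}. If a tested cut of the minimizer is violated by more than $\gamma/K$, it adds that cut and minimizes again. Otherwise it returns the minimizer. If the program becomes infeasible or its value exceeds $10/\eta$, the planner \emph{gives up} and returns $\xi=0$.

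\paragraph{The Policy}
Algorithm~\ref{alg:main} states the policy. Each step has a \emph{charge}, which is at least its cost and is known before anything is read. For independent features only full steps occur.

\begin{algorithm}[ht]
\caption{Plan and Sample}\label{alg:main}
Stop and output $a$ as soon as some class $a$ has refuted all others. If the observed values ever have probability zero, read all remaining features.

For $j=0,1,2,\dots$, run a \emph{phase} with $B=2^j\min_ic_i$. If $B\ge c_{\rm tot}$, read all remaining features. Otherwise repeat the following, and end the phase just before its total charge would exceed $\Gamma=\gamma^{-6}(\Lambda+\lceil\ln L\rceil)B$.
\begin{enumerate}
\item \emph{Latent step.} If some $i\in U$ has $\kappa_i>\gamma^3c_i/B$, read it. The charge is $c_i$.
\item Otherwise run the planner and put $m_i=\min\{1,q_i+Ms_i\}$.
\begin{enumerate}
\item \emph{Partial step.} If $\sum_im_i\kappa_i>\gamma^3$, read at most one feature, choosing $i$ with probability $m_i/n$. The charge is $B/n$ plus the cost.
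\item \emph{Full step.} Otherwise simulate $X'\sim Q$ and let $b=W(X')$. Read $R_b$, and in addition read each $i\in U$ independently with probability $q_i$. The charge is $B$ plus the cost.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\section{Results}\label{sec:results}
We begin with correctness, which holds on every input whether or not the distributional model is accurate.

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} is correct and runs in expected time polynomial in the size of the instance.
\end{theorem}

Our main result bounds its cost.

\begin{theorem}[Expected cost of Algorithm~\ref{alg:main}]\label{thm:main}
There is a universal constant $C$ such that, under Assumptions~\ref{ass:W} and~\ref{ass:P}, the expected cost of Algorithm~\ref{alg:main} is at most $C\ln(KL)\cdot\OPT$.
\end{theorem}

The proof has three parts. First, a full step makes constant progress. If no class is dominant, it reveals a constant amount of information about $W$, although the drawn class is usually wrong. If one class is dominant, it refutes a constant fraction of that class's rivals. Hence $O(\log K)$ full steps suffice.

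Second, one full step may cost order $B\log K$, because it reads all of $J$. Our objective raises the price of the features in $J$. The planner therefore relies on them only if the optimal policy does too, and reading them removes part of that policy's remaining cost. This can happen only once per feature, which saves a factor $\log K$.

Third, whenever correlations are strong enough to invalidate these arguments, a single feature gives information about $Z$ at a good price. The total amount of such information is at most $\ln L$.

The dependence on $K$ cannot be improved. The proof is a routine reduction from set cover, similar to one in \cite{ms}.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy running in expected polynomial time is an $o(\log K)$-approximation, even for multiclass linear classifiers over independent uniform bits with unit costs.
\end{theorem}

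\begin{corollary}\label{cor:tight}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in expected polynomial time for additive scores is $\Theta(\log K)$. This holds for independent features and for mixtures of at most $K^{O(1)}$ product distributions.
\end{corollary}

\subsection{Instantiations of Theorem~\ref{thm:main}}
Each of the following is obtained by substituting $K$ and $L$.

\textbf{Naive Bayes.} On data from its own generative model we have $L=K$, so a naive Bayes classifier can be evaluated within a factor $O(\log K)$ of the optimal cost.

\textbf{Halfspaces.} For one halfspace, Theorem~\ref{thm:main} recovers a constant ratio when $L=1$ and gives $O(\log L)$ for correlated features, with no dependence on the weights.

\textbf{Elections.} For any scoring rule with $K$ candidates and independent voters whose possible ballots are listed, the ratio is $O(\log K)$. The specialized algorithms for plurality \cite{hls}, like those for score classification \cite{ggn}, remain better in their own settings.

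\textbf{Oblique Decision Trees.} The leaf reached in a tree with $K$ leaves can be found within a factor $O(\log(KL))$. In particular, the ratio is $O(\log(2dL))$ for checking $d$ linear constraints and reporting the first one that is violated. This differs from the task in \cite{ggn}, where any violated constraint may be reported.

\section{Conclusion}\label{sec:conclusion}
We have shown that exact multiclass prediction with costly features can be approximated within $O(\log(KL))$, and that the dependence on $K$ is optimal. We made no attempt to optimize the constants, which are far too large for direct use.

Three questions remain. We do not know whether the term $\log L$ is necessary when $K$ is fixed. Our information bound uses the fact that each input has exactly one correct answer, so it does not cover the task of returning any approximately best class. Finally, it would be useful to compete with policies that may err with small probability.

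\appendices
\section{Comparison with Fixed-Order Policies}\label{app:fixed}
The policies of \cite{ggn} read features in an order chosen in advance and stop at the first certificate. The usual addressing example shows that such policies cannot achieve Theorem~\ref{thm:main}.

\begin{proposition}
For every even $K$ there is an instance with additive scores, independent features and unit costs on which every correct fixed-order policy has expected cost at least $(K/8)\cdot\OPT$.
\end{proposition}
\begin{proof}
Let $k=K/2$, let $X_0$ be uniform on $[k]$, and let $X_1,\dots,X_k$ be uniform bits. Give class $(j,v)\in[k]\times\{0,1\}$ the score $2\cdot\one\{x_0=j\}+\one\{x_j=v\}$. The winner is $(X_0,X_{X_0})$, so $\OPT\le2$. Every certificate contains the feature indexed by $X_0$, whose expected position in a fixed order is at least $(k+1)/2$.
\end{proof}

\section{Proofs of Results}
\subsection{Miscellaneous Results}
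Entropy $H$, mutual information $I$ and $\KL$ use natural logarithms. Besides standard inequalities between divergences, we use three published results.
\begin{itemize}
\item The empirical distribution function of $N$ independent copies of a real random variable is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2N\varepsilon^2}$ \cite{massart}.
\item Convex quadratic programs with linear constraints and rational data can be solved exactly in polynomial time \cite{ktk}.
\item For every $\varepsilon>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\varepsilon)\ln N$ \cite{ds}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
The minimum of $d^{ab}$ over all completions of the observed values is $1-\theta^{ab}$. Thus $a$ has refuted all other classes exactly when the observed values certify $a$. This happens at the latest when everything has been read, which proves correctness.

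There are $O(1+\log(c_{\rm tot}/\min_ic_i))$ phases. Each has at most $n$ latent steps and $O(n\ln(KL))$ other steps, since each of the latter is charged at least $B/n$. The posterior, the $\kappa_i$ and the coefficients of every cut are rationals of polynomial size. The number $t$ in \eqref{eq:scale} is found by binary search. Since
\[
\phi(s)=s+\min\{y^2/(2\eta^2)+y'/\eta:\ y,y'\ge0,\ y+y'\ge s-\eta\},
\]
each minimization of $\Psi$ is a convex quadratic program.

It remains to count the planner's iterations. Let $\xi,\xi'$ be consecutive minimizers. The added cut has a coefficient vector of squared norm at most $1+2n+4\le7n$. It is violated by more than $\gamma/K$ at $\xi$ and holds at $\xi'$, so $\|\xi'-\xi\|_2^2\ge\gamma^2/(7nK^2)$. The point $\xi'$ is feasible for the program that $\xi$ solves. Strong convexity therefore gives
\[
\Psi(\xi')-\Psi(\xi)\ge\frac{\|\xi'-\xi\|_2^2}{121n^2}\ge\frac{\gamma^2}{847n^3K^2}.
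\]
Hence the planner returns or gives up within $O(n^3K^2\Lambda)$ iterations. Sampling with rational probabilities takes expected polynomial time.
\end{proof}

The \emph{transcript} of a policy consists of its random bits and the values it reads. The next lemma lets us replace the posterior by a product distribution.

\begin{lemma}\label{lem:decouple}
In any state, $I(Z;X_i)\ge\kappa_i/2$ under the posterior. Moreover, if a policy reads a set $S\subseteq U$ with $\E_Q\sum_{i\in S}\kappa_i\le2\gamma^3$, then its transcripts under $P$ and $Q$ are within total variation distance $3\gamma$.
\end{lemma}
\begin{proof}
Let $\mathrm{Hel}^2(\mu,\nu)=\sum_v(\sqrt{\mu(v)}-\sqrt{\nu(v)})^2$. Then $\mathrm{Hel}^2\le\chi\le2\,\mathrm{Hel}^2\le2\,\KL$. The first claim follows from $I(Z;X_i)=\sum_h\alpha_h\KL(P_{h,i}\|Q_i)$.

For the second claim, fix $h$ and the policy's random bits, and put $k_i=\chi(P_{h,i},Q_i)$. Interrupt the policy just before the sum of $k_i$ over the features read would exceed $\gamma^2$. The affinity $\sum_v\sqrt{P_{h,i}(v)Q_i(v)}$ is at least $1-k_i/2$. Consider a decision tree in which every path has sum at most $y\le\gamma^2$. Its transcripts under $\prod_iP_{h,i}$ and $Q$ have affinity at least $1-y/2$. This follows by induction on depth, because
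\[
(1-k_i/2)\big(1-(y-k_i)/2\big)\ge1-y/2.
\]
The interrupted transcripts are thus within total variation $\sqrt{1-(1-\gamma^2/2)^2}\le\gamma$. Couple them optimally. The complete transcripts agree whenever the interrupted ones agree and the run under $Q$ was not interrupted. By Markov's inequality, their distance is at most $\gamma+\gamma^{-2}\E_Q\sum_{i\in S}k_i$. The law of $S$ under $Q$ does not depend on $h$. Averaging over $h\sim\alpha$ and the random bits gives $\gamma+2\gamma$.
\end{proof}

Call the planner's sample \emph{accurate} if $|\widehat Q(F)-Q(F)|\le\gamma/K$ for every event $F=\{W=a,\ u^{ab}(X_A)<y\}$ with $a\ne b$, $A\subseteq U$ and $y\in\mathbb R$. Apply \cite{massart} to the variable equal to $u^{ab}(X_A)$ on $\{W=a\}$ and to $w^{ab}(U)+1$ elsewhere. A union bound over at most $K^22^n$ triples $(a,b,A)$ gives
\begin{equation}\label{eq:accurate}
\Pr(\text{the sample is not accurate})\le\frac{B}{4nc_{\rm tot}}.
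\end{equation}
Write $p_a=Q(W=a)$. We always have $\sum_a\bar p_a=1+\gamma$, and an accurate sample has $p_a\le\bar p_a$ for all $a$. With an accurate sample, a full step therefore reads feature $i$ with probability between $q_i$ and $m_i$.

\subsection{Results for a Single Step}
Fix a deterministic optimal policy and let $c^*(X)$ be its cost. For the current budget $B$, let $S^*$ be the set it reads on $X$ when stopped just before its cost would exceed $B$. Conditioning on the history of our algorithm, define
\[
\sigma=\Pr(c^*(X)>B\mid\text{history}),\qquad \delta_i^*=\Pr(i\in S^*\mid\text{history}).
\]
Call a state \emph{good} if no class is certified and $\sigma\le\gamma$. \emph{Throughout this subsection, we assume that the state is good, that $\kappa_i\le\gamma^3c_i/B$ for all $i\in U$, and that the planner's sample is fixed and accurate.}

\begin{lemma}\label{lem:tree}
There is a decision tree $\mathcal T$ on $U$ that always costs at most $B$, reaches a certificate with $Q$-probability at least $1-10\gamma$, and satisfies $\delta_i:=Q(\mathcal T\text{ reads }i)\le2\delta_i^*$ for all $i\in U$.
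\end{lemma}
\begin{proof}
Let $\mathcal T_0$ simulate the stopped optimal policy, using the stored values of features outside $U$. It reads $S^*\cap U$ and costs at most $B$, so the $\kappa_i$ of the features it reads sum to at most $\gamma^3$. It fails to reach a certificate with $P$-probability at most $\gamma$. By Lemma~\ref{lem:decouple}, it fails with $Q$-probability at most $4\gamma$.

Obtain $\mathcal T$ by stopping at the first node $\nu$ with $Q(\nu)>2P(\nu)$, where a node is identified with the event of reaching it. The event $F$ of reaching such a node has $Q(F)\ge2P(F)$, so $Q(F)\le2(Q(F)-P(F))\le6\gamma$. This gives the bound $10\gamma$. Every node at which $\mathcal T$ reads a feature has $Q(\nu)\le2P(\nu)$. Summing over the nodes that read $i$ gives $\delta_i\le2\delta_i^*$.
\end{proof}

\begin{lemma}\label{lem:feasible}
Some $\xi^\circ\ge0$ satisfies \eqref{eq:base} and every cut, and has $s_i^\circ\le9\delta_i$ and $\|\xi^\circ\|_2\le11n$.
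\end{lemma}
\begin{proof}
Let $S$ be the set read by $\mathcal T$. Put
\[
y_{a,i}(v)=Q(W=a,\ i\in S,\ X_i=v),\qquad y_{a,i}=\sum_vy_{a,i}(v).
\]
Since $Q$ is a product, the event $i\in S$ is independent of $X_i$. Hence $\sum_ay_{a,i}(v)=\delta_iQ_i(v)$.

Let $e_a^\circ=Q(W=a,\ \mathcal T\text{ fails})$. For $a=\hat a$, set $\rho^\circ_{a,i}=\delta_i$ and $\lambda^\circ_{a,i}=0$. For $a\ne\hat a$, set
\[
\rho^\circ_{a,i}=8y_{a,i},\qquad \lambda^\circ_{a,i}=\sum_vy_{a,i}(v)\,\one\{y_{a,i}(v)>8y_{a,i}Q_i(v)\}.
\]
Then $s_i^\circ\le9\delta_i$ and $\|\xi^\circ\|_2\le\|\xi^\circ\|_1\le9n+n+1\le11n$. For every $a$ and every $f:\Omega_i\to[0,1]$,
\begin{equation}\label{eq:dominate}
y_{a,i}\le\rho^\circ_{a,i},\qquad \sum_vy_{a,i}(v)f(v)\le\rho^\circ_{a,i}\,\E_Qf(X_i)+\lambda^\circ_{a,i}.
\end{equation}

To verify \eqref{eq:base}, it remains to bound $\sum\lambda^\circ_{a,i}$. Fix $a\ne\hat a$ with $p_a>0$ and let $Q^a=Q(\cdot\mid W=a)$. The divergence between the transcripts of $\mathcal T$ under $Q^a$ and $Q$ is at most $\KL(Q^a\|Q)=\ln(1/p_a)$. The chain rule along the tree, followed by convexity, gives
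\[
\ln\frac1{p_a}\ge\sum_i\ \sum_{\nu\text{ reading }i}Q^a(\nu)\,\KL\big(Q^a(X_i=\cdot\mid\nu)\,\big\|\,Q_i\big)\ge\sum_{i:\,y_{a,i}>0}\frac{y_{a,i}}{p_a}\,\KL\Big(\frac{y_{a,i}(\cdot)}{y_{a,i}}\,\Big\|\,Q_i\Big).
\]
For any law $\mu$, we can write $\KL(\mu\|Q_i)$ as the sum over $v$ of the nonnegative terms $\mu(v)\ln\frac{\mu(v)}{Q_i(v)}-\mu(v)+Q_i(v)$. Such a term is at least $\mu(v)$ when $\mu(v)>8Q_i(v)$, because $\ln8>2$. Therefore $\sum_i\lambda^\circ_{a,i}\le p_a\ln(1/p_a)$. Summing over $a$ gives at most $\ln K\le\Lambda$.

Now fix a cut and drop the superscript $ab$. Suppose that $X\in E$ and that $\mathcal T$ reaches a certificate. It must certify $a$, so
\[
\theta\le u(X_S)\le u(X_A)+u(X_{S\cap D})+w(S\cap O).
\]
By the definition of $E$ and integrality, either $u(X_{S\cap D})\ge t+1$ or $w(S\cap O)>w(O)/2$. Consequently
\[
\one_E\le\one\{W=a\}\Big(\one\{\mathcal T\text{ fails}\}+\sum_{i\in S\cap D}\min\Big\{\frac{u_i(X_i)}{t+1},1\Big\}+\frac{2w(S\cap O)}{w(O)}\Big).
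\]
Take expectations under $Q$, apply \eqref{eq:dominate}, and use $\widehat Q(E)-\gamma/K\le Q(E)$. This gives \eqref{eq:cut}.
\end{proof}

The next lemma bounds the cost of a plan by $O(B)$ plus a multiple of its overlap with the optimal policy.

\begin{lemma}\label{lem:plan}
The planner does not give up, and its output satisfies
\[
\sum_{i\in U}c_i(s_i+q_i)\le10B+\frac{18}\eta\sum_{i\in U}c_iq_i\delta_i^*.
\]
\end{lemma}
\begin{proof}
The point $\xi^\circ$ is feasible in every iteration. Since $\sum_ic_i\delta_i\le B$ and $\phi(s)\le(1+1/\eta)s$, we have $\Psi(\xi^\circ)\le9(1+1/\eta)+1\le10/\eta$. So the planner does not give up.

Its output $\xi$ minimizes the differentiable convex function $\Psi$ over a convex set containing $\xi^\circ$. Thus $\langle\nabla\Psi(\xi),\xi^\circ-\xi\rangle\ge0$. We have $2\langle\xi,\xi^\circ-\xi\rangle\le\|\xi^\circ\|_2^2\le121n^2$ and $\phi'(s_i)=1+q_i/\eta$. It follows that
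\[
\sum_ic_is_i\Big(1+\frac{q_i}\eta\Big)\le B+\sum_ic_is_i^\circ\Big(1+\frac{q_i}\eta\Big)\le10B+\frac9\eta\sum_ic_iq_i\delta_i.
\]
Finally, $q_i>0$ implies $s_i>\eta$, so $s_iq_i/\eta\ge q_i$. The claim follows from $\delta_i\le2\delta_i^*$.
\end{proof}

From now on, $\xi$ is the planner's output.

\begin{lemma}\label{lem:tested}
Every tested cut $(a,b,A_a,D,t)$ has the following properties.
\begin{enumerate}
\item[(a)] $Q(E)\le3\gamma/K+e_a+2\gamma\bar p_a+\sum_{i\in D}\lambda_{a,i}$.
\item[(b)] If $\widetilde X\sim Q$ is independent of $R_a$, then $\Pr\big(u^{ab}(\widetilde X_{R_a\cap D})<t\big)\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cut is violated by at most $\gamma/K$, and $Q(E)\le\widehat Q(E)+\gamma/K$. Since $\rho_{a,i}<\bar p_a/M$ on $O$, the last term of \eqref{eq:cut} is at most $2\bar p_a/M\le\gamma\bar p_a$. Together with \eqref{eq:scale}, this gives (a).

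Part (b) is trivial if $t=0$. Otherwise, the variables $V_i=\one\{i\in R_a\}\min\{u_i^{ab}(\widetilde X_i)/t,1\}$ for $i\in D$ are independent and lie in $[0,1]$. Since $t-1$ violates \eqref{eq:scale},
\[
\sum_{i\in D}\E V_i=\sum_{i\in D}\frac{M\rho_{a,i}}{\bar p_a}\,g_i^{ab}(t-1)>M\gamma=\frac1\gamma.
\]
The event in (b) implies $\sum_iV_i<1$. Using $e^{-v}\le1-v/2$ on $[0,1]$, its probability is at most $e\prod_i\E e^{-V_i}\le e^{1-1/(2\gamma)}\le\gamma$.
\end{proof}

Let $Y=(b,R_b,X_{R_b})$ be the main observation of a full step. For $\mu\in\{P,Q\}$, let $\Delta_\mu$ be the total variation distance between the law of $(W(X),Y)$ and the product of its two marginals, when $X\sim\mu$. In both cases the class $b=W(X')$ has law $p$.

\begin{lemma}[A random class is informative]\label{lem:info}
$\Delta_Q\ge\frac14\big(1-\sum_ap_a^2\big)-9\gamma$.
\end{lemma}
\begin{proof}
Let $X,X',\widetilde X$ be independent with law $Q$, and put $a=W(X)$ and $b=W(X')$. Replacing $X_{R_b}$ by $\widetilde X_{R_b}$ in the tuple $(a,b,R_b,X_{R_b})$ produces the product of the marginals. This \emph{replacement} therefore changes the probability of any event determined by the tuple by at most $\Delta_Q$. Let $E_{ab}$ and $t_{ab}$ be the event and the integer of the tested cut of type (i).

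\emph{Step 1: $X$ rarely lies in $E_{ab}$.} For $i\notin J$,
\[
\Pr(i\in A_b)\le\sum_{b'}p_{b'}\frac{M\rho_{b',i}}{\bar p_{b'}}\le Ms_i\le2M\eta=\frac\gamma\Lambda.
\]
The set $A_b\setminus A_a$ is disjoint from $J$, and $b$ is independent of $X$. Sum Lemma~\ref{lem:tested}(a) over the first class, average over the second, and use \eqref{eq:base}. This gives
\begin{equation}\label{eq:step1}
\Pr(a\ne b,\ X\in E_{ab})\le3\gamma+10\gamma+2\gamma(1+\gamma)+\Lambda\cdot\frac\gamma\Lambda\le17\gamma.
\end{equation}

\emph{Step 2: $X$ contains evidence for $b$ on $A_a\setminus A_b$.} Apply Lemma~\ref{lem:tested}(b) to the ordered pair $(b,a)$, whose set $D$ is $A_a\setminus A_b$. After replacement,
\begin{equation}\label{eq:step2}
\Pr\big(a\ne b,\ u^{ba}(X_{R_b\cap(A_a\setminus A_b)})<t_{ba}\big)\le\gamma+\Delta_Q.
\end{equation}

\emph{Step 3: the common features separate the two classes.} For $a\ne b$, write $w=w^{ab}$, $C=A_a\cap A_b$ and $O=U\setminus(A_a\cup A_b)$. Define
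\[
\tau_{ab}=\theta^{ab}-t_{ab}+t_{ba}-\tfrac12w(O)-w(A_a\setminus A_b),\qquad G_{ab}=\{x:u^{ab}(x_C)\ge\tau_{ab}\}.
\]
By \eqref{eq:identities}, $\tau_{ab}+\tau_{ba}=2+w(C)$, whereas $u^{ab}(x_C)+u^{ba}(x_C)=w(C)$ for every $x$. Hence $G_{ab}$ and $G_{ba}$ are disjoint. The classes $a,b$ are exchangeable and independent of $\widetilde X$, so
\begin{equation}\label{eq:half}
\Pr(a\ne b,\ \widetilde X\in G_{ab})\le\tfrac12\Pr(a\ne b).
\end{equation}
Suppose that $a\ne b$ and that neither of the events in \eqref{eq:step1} and \eqref{eq:step2} occurs. Then
\[
u^{ab}(X_{A_a})\ge\theta^{ab}-t_{ab}-\tfrac12w(O),\qquad
u^{ab}(X_{A_a\setminus A_b})=w(A_a\setminus A_b)-u^{ba}(X_{A_a\setminus A_b})\le w(A_a\setminus A_b)-t_{ba}.
\]
Subtracting shows that $X\in G_{ab}$. Since $C\subseteq R_b$, we may use replacement once more and obtain
\[
\Pr(a\ne b,\ \widetilde X\in G_{ab})\ge\Pr(a\ne b)-18\gamma-2\Delta_Q.
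\]
Combining this with \eqref{eq:half} and $\Pr(a\ne b)=1-\sum_ap_a^2$ proves the lemma.
\end{proof}

Let $N$ be the number of rivals that the true label $W(X)$ has not yet refuted. In every state, define
\[
\Phi_1=H(Z\mid\text{history}),\qquad
\Phi_2=H(W(X)\mid\text{history})+\E[\ln(1+N)\mid\text{history}],\qquad
\Phi_3=\sum_{i\in U}c_i\delta_i^*.
\]
The entropies are those of the current posterior. These potentials are nonnegative and are at most $\ln L$, $2\ln K$ and $B$, respectively. None of them increases in expectation when we read a set chosen from the history and fresh random bits. This is because entropy is concave, and $N$ and $U$ can only shrink.

\begin{lemma}\label{lem:progress}
A full step decreases $\Phi_2$ by at least $\gamma$ in expectation.
\end{lemma}
\begin{proof}
Consider the auxiliary policy that draws $b$, reads $R_b$, and then runs $\mathcal T$. Under $Q$, the expected sum of $\kappa_i$ over the features it reads is at most $\sum_im_i\kappa_i+\gamma^3\le2\gamma^3$. By Lemma~\ref{lem:decouple}, its runs under $P$ and $Q$ can be coupled to agree with probability at least $1-3\gamma$. When they agree and $\mathcal T$ reaches a certificate, the labels agree too. Thus
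\begin{equation}\label{eq:transfer}
\text{the laws of $(W(X),Y)$ under $P$ and $Q$ are within total variation $13\gamma$.}
\end{equation}

\emph{Case 1: $\max_ap_a\le0.9$.} Lemma~\ref{lem:info} gives $\Delta_Q\ge0.025-9\gamma$. Applying \eqref{eq:transfer} to the joint law and to both marginals gives $\Delta_P\ge0.025-48\gamma\ge0.02$. By Pinsker's inequality, $I(W(X);Y)\ge2(0.02)^2\ge\gamma$ under $P$. The step reveals at least $Y$, so the entropy term falls by at least $\gamma$ in expectation.

\emph{Case 2: $p_a>0.9$ for some $a$.} Accuracy implies $a=\hat a$. Fix a rival $b'$ that $a$ has not refuted, and consider its tested cut of type (ii). Since $\lambda_{a,i}=0$ and $K\ge2$, Lemma~\ref{lem:tested}(a) gives $Q(E)\le14\gamma$. If $W(X)=a$, $X\notin E$ and $u^{ab'}(X_{R_a\cap D})\ge t$, then $u^{ab'}(X_{R_a})\ge\theta^{ab'}$. By Lemma~\ref{lem:tested}(b), the event
\[
\{b=a,\ W(X)=a,\ u^{ab'}(X_{R_b})\ge\theta^{ab'}\}
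\]
therefore has probability at least $0.9(0.9-15\gamma)\ge0.8$ under $Q$. By \eqref{eq:transfer}, it has probability at least $3/4$ under $P$.

Let $r$ be the number of rivals that $a$ has not refuted. We have $r\ge1$ because no class is certified. On $\{W(X)=a\}$, refuting $k$ of them decreases $\ln(1+N)$ by at least $k/(1+r)\ge k/(2r)$. Elsewhere $\ln(1+N)$ does not increase. The expected decrease is thus at least $3/8$.
\end{proof}

\subsection{Results for the Expected Cost}
\begin{lemma}\label{lem:charge}
Let $\Phi=B(\Phi_1+\Phi_2)+\Lambda\Phi_3$. From a good state, and ignoring the limit $\Gamma$, the expected charge of the next step is at most $72\gamma^{-5}$ times the expected decrease of $\Phi$.
\end{lemma}
\begin{proof}
For a latent step, Lemma~\ref{lem:decouple} gives $c_i\le B\kappa_i/\gamma^3\le2\gamma^{-3}B\,I(Z;X_i)$. The mutual information is the expected decrease of $\Phi_1$, so the claim holds.

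Otherwise the planner is called. First condition on an accurate sample. Let $\omega=1/n$ for a partial step and $\omega=1$ for a full step, and let $\partial_1,\partial_2,\partial_3\ge0$ be the expected decreases of the three potentials. Feature $i$ is read with probability between $\omega q_i$ and $\omega m_i$, independently of $X$ given the history. Hence
\[
\partial_3\ge\omega\sum_ic_iq_i\delta_i^*.
\]
In a partial step, $\partial_1\ge\sum_i(m_i/n)\kappa_i/2\ge\omega\gamma^3/2$. In a full step, $\partial_2\ge\gamma$ by Lemma~\ref{lem:progress}. In either case $\omega\le2\gamma^{-3}(\partial_1+\partial_2)$. By Lemma~\ref{lem:plan} and $m_i\le M(s_i+q_i)$, the expected charge is at most
\[
\omega\Big(B+\sum_ic_im_i\Big)\le11MB\omega+\frac{18M}\eta\,\partial_3\le22\gamma^{-5}B(\partial_1+\partial_2)+36\gamma^{-5}\Lambda\partial_3.
\]
This is at most $36\gamma^{-5}$ times the expected decrease of $\Phi$.

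Now consider inaccurate samples. Every charge is at most $2c_{\rm tot}$, so by \eqref{eq:accurate} they contribute at most $B/(2n)$ to the expected charge. Accurate samples contribute at least $\frac34\cdot B/n$. Including inaccurate samples therefore at most doubles the expected charge, and their contribution to the expected decrease of $\Phi$ is nonnegative.
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose a phase starts in a state with $\sigma=\sigma_0$. The conditional probability that it ends without a certificate is at most $1/8+\sigma_0/\gamma$.
\end{lemma}
\begin{proof}
We may assume $B<c_{\rm tot}$. Run the phase without the limit $\Gamma$ until the first state that is not good. Summing Lemma~\ref{lem:charge} over the steps, and using $\Phi\ge0$ and monotone convergence, the expected total charge is at most
\[
72\gamma^{-5}B(\ln L+2\ln K+\Lambda)\le216\gamma^{-5}B(\Lambda+\lceil\ln L\rceil)\le\Gamma/8.
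\]
The total charge therefore exceeds $\Gamma$ with probability at most $1/8$. Since $\sigma$ is a nonnegative martingale, it ever exceeds $\gamma$ with probability at most $\sigma_0/\gamma$.

Suppose neither event occurs. The run is finite, because every charge is at least $\min\{B/n,\min_ic_i\}$. It ends in a state that is not good and has $\sigma\le\gamma$, so it ends with a certificate. The actual phase performs the same steps, because their total charge is at most $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $W$ is constant, the algorithm reads nothing. Otherwise, let $B_j=2^j\min_ic_i$ and note that $B_0\le\OPT$. Let $r_j$ be the probability that phase $j$ is entered, and put $\Sigma=\sum_jB_jr_j$. This sum has finitely many nonzero terms. Averaging Lemma~\ref{lem:phase} over the history gives
\[
r_{j+1}\le\frac{r_j}8+\frac{\Pr(c^*(X)>B_j)}\gamma.
\]
Also $\sum_jB_j\one\{c^*(X)>B_j\}\le2c^*(X)$. Multiplying the recursion by $B_{j+1}=2B_j$ and summing yields
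\[
\Sigma\le B_0+\frac\Sigma4+\frac{4\,\OPT}\gamma,
\]
so $\Sigma\le6\,\OPT/\gamma$. Phase $j$ costs at most $\gamma^{-6}(\Lambda+\lceil\ln L\rceil)B_j$ almost surely. The expected total cost is therefore at most
\[
6\gamma^{-7}\big(\lceil\ln K\rceil+\lceil\ln L\rceil\big)\cdot\OPT.\qedhere
\]
\end{proof}

\subsection{Results for the Lower Bound}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a set cover instance with $N$ elements, $m$ sets and optimum $k\ge1$. By adding empty sets we may assume $m\ge10$. Give each set $m$ independent uniform bits of unit cost. There are $K=N+1$ classes. Class $0$ has score $0$. The class of element $e$ has score $1-2n_e(x)$, where $n_e(x)$ counts the ones among the bits of the sets containing $e$.

Class $0$ wins exactly when the sets that have a one cover all elements. This has probability at least $1-m2^{-m}\ge0.99$. In any certificate for class $0$, the sets with an \emph{observed} one form a cover, since all unread bits could be zero.

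To bound $\OPT$, go through an optimal cover and read the bits of each set until a one appears. If some set has no one, read all $m^2$ bits. This gives $\OPT\le2k+m^32^{-m}\le3k$.

Now run a $\beta$-approximation on a simulated input. By Markov's inequality, it reads at most $6\beta k$ bits with probability at least $1/2$. With probability at least $0.49$, it therefore exhibits a cover of size at most $6\beta k$. If $\beta=o(\log K)$, this is at most $\frac12k\ln N$ for all large $N$. Truncating long runs and repeating gives a randomized polynomial-time $(\frac12\ln N)$-approximation for set cover. By \cite{ds}, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

Corollary~\ref{cor:tight} follows from Theorems~\ref{thm:correct}--\ref{thm:hard}, since the hard instances have $L=1$ and $\ln(KL)=O(\ln K)$ when $L\le K^{O(1)}$.

\end{document}
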